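# Consensus of Linear Multi-Agent Systems with Non-uniform Time-varying Delays: A Counterexample and a Short Proof of a Corrected Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the linear matrix inequality (LMI) criterion of Bhusal and Subbarao for consensus of identical linear agents under non-uniform time-varying delays. The criterion is false as stated: three scalar agents can satisfy the LMI and yet oscillate forever without agreeing. We correct it by replacing the difference of two delay bounds with their maximum. For bounded nonnegative delays whose derivatives are bounded above by constants less than one, the corrected LMI forces exponential decay of the disagreement. The proof consists of one weighted integration. Under the corrected LMI, all solutions converge to a common constant state exactly when the matrix exponential of the agent dynamics converges. The same proof shows that the original LMI gives exponential agreement for a common delay, and for constant delays that differ by no more than their bounds do.

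## 1. Introduction

Agents that coordinate over a network act on information that is out of date. Its age varies from link to link and over time, so a useful consensus test should need only bounds on the delays and on their rates of change.

Several such tests are available. For first-order agents, Ref. [2] derives delay margins for uniform and non-uniform delays, and Ref. [3] treats directed networks through a tree-type reduction of the state. For chains of integrators, Ref. [4] gives LMIs that guarantee an exponential rate. For general linear agents, Bhusal and Subbarao [1, Theorem IV.2] propose an LMI with one matrix variable for each pair of delays. Their argument uses a four-part Lyapunov–Krasovskii functional and the integral inequalities of [5, 6]. Pairwise terms of this kind were used for constant delays in [7].

Our aim was a simpler proof of the theorem in [1]. **No proof at full strength exists, because that theorem is false.** The contributions are therefore the following.

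1. We give an explicit counterexample with constant delays. It applies to both signs of the feedback that appear in [1], and it persists if consensus is weakened to decay of the differences between agents.
2. We prove exponential agreement for all the delays allowed in [1], after changing the coefficient of the pairwise variables in the LMI. We also determine when this agreement is convergence to a constant.
3. The same argument gives exponential agreement under the unchanged LMI for a restricted class of delays. This class includes every case in which the faulty step of [1] is a valid inequality for arbitrary signals.

The proof uses a change of variable, the Cauchy–Schwarz inequality and Gronwall's inequality. It needs no functional and no stability theorem for delay equations. The underlying technique is not new. The two estimates are weighted versions of gain bounds from the input–output theory of delays [8–10]. Integrating a pointwise inequality against such bounds is the dissipativity method of [11], and exponential weights are used in this way in [12]. The error coordinates are those of [1] and are of the type used in [3].

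Section 2 fixes the notation and the model, and Section 3 describes the protocol and the delays. Section 4 proves the corrected criterion. Section 5 contains the counterexample, and Section 6 concludes.

## 2. Preliminaries and Problem Formulation

### A. Notations

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The symbols $\otimes$, $\mathbf 1$ and $e_i$ stand for the Kronecker product, a vector of ones and a coordinate vector, and $\operatorname{col}$ stacks vectors. We abbreviate $I_{N-1}$ to $I$. For a positive definite $M\in\mathbb R^{n\times n}$ and $y\in\mathbb R^{(N-1)n}$, put $\|y\|_M^2=y^{T}(I\otimes M)y$.

### B. Preliminaries

Consider a directed graph with $N\ge2$ nodes and $r\ge 1$ edges, and let $\mathcal N_i$ be the set of nodes from which $i$ receives information. If edge $k$ runs from $j$ to $i$, put $L_k=e_i(e_i-e_j)^T$. Then $L_k\mathbf 1=0$, and $L=\sum_kL_k$ is the graph Laplacian. Define

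$$
U=\begin{bmatrix}\mathbf 1&-I\end{bmatrix},\qquad W=\begin{bmatrix}0\\-I\end{bmatrix}\in\mathbb R^{N\times(N-1)},\qquad \bar L_k=UL_kW .
$$

### C. Problem Formulation

The agents obey

$$
\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m,\quad i=1,\dots,N .
$$

Ref. [1] assumes that the graph is strongly connected, that $(A,B)$ is stabilizable, and that the gain $K$ below makes $A-BK$ Hurwitz. Our counterexample satisfies all three assumptions. The results of Section 4 do not use them.

## 3. Distributed Control Protocol

The protocol is

$$
u_i(t)=-K\sum_{j\in\mathcal N_i}\big[x_i(t-\tau_{ij}(t))-x_j(t-\tau_{ij}(t))\big]. \tag{1}
$$

Numbering the delays by edges and writing $x=\operatorname{col}(x_1,\dots,x_N)$, we obtain

$$
\dot x(t)=(I_N\otimes A)x(t)-\sum_{k=1}^r(L_k\otimes BK)\,x(t-\tau_k(t)). \tag{2}
$$

In [1] the protocol is printed with a plus sign, whereas the error system and the LMI correspond to the minus sign used here. For the plus sign, apply Section 4 with $-K$ in place of $K$.

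**Assumption 3.1.** Each delay is locally absolutely continuous and satisfies $0\le\tau_k(t)\le\bar\tau_k$ and, almost everywhere, $\dot\tau_k(t)\le\mu_k<1$.

Everywhere differentiable delays with these bounds are included, since an increasing, everywhere differentiable function such as $t-\tau_k(t)$ is locally absolutely continuous. Put $h=\max_k\bar\tau_k$. Initial histories are continuous on $[-h,0]$, so solutions are continuously differentiable on $[0,\infty)$.

**Definition 3.2.** Let $z=(U\otimes I_n)x=\operatorname{col}(x_1-x_2,\dots,x_1-x_N)$. The agents reach *exponential agreement* if there are $c,\alpha>0$ such that every solution satisfies

$$
\|z(t)\|\le ce^{-\alpha t}\max_{-h\le s\le0}\|z(s)\|,\qquad t\ge0 .
$$

They reach *consensus*, in the sense of [1], if along every solution all the $x_i(t)$ converge to one constant vector.

**Definition 3.3.** Let $d=(d_{kj})_{1\le k<j\le r}$ be a family of nonnegative numbers. The delays are *$d$-confined* if, for each $k<j$, there is a fixed interval $J_{kj}\subseteq[0,h]$ of length at most $d_{kj}$ that contains both $\tau_k(t)$ and $\tau_j(t)$ whenever they differ.

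When $d_{kj}=\max(\bar\tau_k,\bar\tau_j)$, this adds nothing to Assumption 3.1, because we may take $J_{kj}=[0,d_{kj}]$.

## 4. Main Results

We first pass to the error coordinates.

**Lemma 4.1.** *Under Assumption 3.1, every solution of (2) satisfies*

$$
\dot z(t)=(I\otimes A)z(t)-\sum_{k=1}^r(\bar L_k\otimes BK)\,z(t-\tau_k(t)). \tag{3}
$$

*If the agents reach exponential agreement, then they reach consensus if and only if $e^{At}$ has a limit as $t\to\infty$.*

**Proof.** See the Appendix. $\square$

Next we write the LMI of [1] as a quadratic form. Its variables are symmetric positive definite $n\times n$ matrices $P$, $Q_k$, $R_k$ and $S_{kj}$, where $1\le k<j\le r$ for the last family. For $\Sigma=\operatorname{col}(y_0,y_1,w_1,\dots,y_r,w_r)$, with blocks in $\mathbb R^{(N-1)n}$, define the matrix $\xi$ and the symmetric matrix $\Pi$ by

$$
\xi\Sigma=v:=(I\otimes A)y_0-\sum_{k=1}^r(\bar L_k\otimes BK)y_k
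$$

and

$$
\begin{aligned}
\Sigma^T\Pi\Sigma={}&2y_0^T(I\otimes P)v+\sum_{k=1}^r\Big[\|y_0\|_{Q_k}^2-(1-\mu_k)\|y_k\|_{Q_k}^2\Big]\\
&-\sum_{k=1}^r\Big[\|y_0-y_k\|_{R_k}^2+\|y_k-w_k\|_{R_k}^2\Big]-\sum_{1\le k<j\le r}\|y_k-y_j\|_{S_{kj}}^2 .
\end{aligned}\tag{4}
$$

Expanding the squares gives exactly the blocks in [1, Eqs. (10)–(12)]. We denote by LMI$(d)$ the condition

$$
\begin{bmatrix}\Pi&\xi^T\Gamma\\ \Gamma\xi&-\Gamma\end{bmatrix}<0,\qquad
\Gamma=I\otimes\Big(\sum_{k=1}^r\bar\tau_k^2R_k+\sum_{1\le k<j\le r}d_{kj}^2S_{kj}\Big). \tag{5}
$$

By a Schur complement, (5) says that $\Gamma>0$ and that the form $\Sigma^T\Pi\Sigma+v^T\Gamma v$ is negative definite.

The *original LMI* is the case $d_{kj}=|\bar\tau_k-\bar\tau_j|$. Theorem IV.2 of [1] asserts that its feasibility implies consensus for all delays with the bounds in Assumption 3.1. The following statement is what we can prove.

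**Theorem 4.2.** *Suppose that the delays satisfy Assumption 3.1 and are $d$-confined, and that LMI$(d)$ is feasible. Then the agents reach exponential agreement. They reach consensus if and only if $e^{At}$ converges as $t\to\infty$.*

**Proof.** Treat the present state as one more delayed state by setting

$$
\tau_0=0,\qquad S_{0j}=R_j,\qquad d_{0j}=\bar\tau_j,\qquad J_{0j}=[0,\bar\tau_j].
$$

Taking $w_k=y_k$ in (4) and using (5), we see that the form

$$
\begin{aligned}
F_\varepsilon={}&\varepsilon\|y_0\|_P^2+2y_0^T(I\otimes P)v+\sum_{k=1}^r\Big[e^{\varepsilon h}\|y_0\|_{Q_k}^2-(1-\mu_k)\|y_k\|_{Q_k}^2\Big]\\
&+\sum_{0\le k<j\le r}\Big[e^{\varepsilon h}d_{kj}^2\|v\|_{S_{kj}}^2-\|y_k-y_j\|_{S_{kj}}^2\Big]
\end{aligned}
$$

in $(y_0,\dots,y_r)$ is negative definite at $\varepsilon=0$. Fix $\varepsilon>0$ so small that it remains negative definite.

Along a solution, put $y_k(t)=z(t-\tau_k(t))$. Then $y_0=z$, and $v=\dot z$ by (3). Let $T\ge h$. The substitution $s=t-\tau_k(t)$, for which $ds\ge(1-\mu_k)\,dt$ and $t\le s+h$, gives

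$$
(1-\mu_k)\int_h^Te^{\varepsilon t}\|y_k\|_{Q_k}^2\,dt\le e^{\varepsilon h}\int_0^Te^{\varepsilon s}\|z\|_{Q_k}^2\,ds. \tag{6}
$$

For $t\ge h$, the difference $y_k(t)-y_j(t)$ is either zero or, up to sign, the integral of $\dot z(t-\theta)$ over a subinterval of $J_{kj}$. By the Cauchy–Schwarz inequality and the substitution $s=t-\theta$,

$$
\begin{aligned}
\int_h^Te^{\varepsilon t}\|y_k-y_j\|_{S_{kj}}^2\,dt
&\le d_{kj}\int_{J_{kj}}\int_h^Te^{\varepsilon t}\|\dot z(t-\theta)\|_{S_{kj}}^2\,dt\,d\theta\\
&\le e^{\varepsilon h}d_{kj}^2\int_0^Te^{\varepsilon s}\|\dot z\|_{S_{kj}}^2\,ds .
\end{aligned}\tag{7}
$$

Now integrate $e^{\varepsilon t}F_\varepsilon\le0$ over $[h,T]$. The first two terms give the derivative of $e^{\varepsilon t}\|z\|_P^2$. By (6) and (7), each bracket has nonnegative integral apart from a contribution from $[0,h]$. Hence

$$
e^{\varepsilon T}\|z(T)\|_P^2\le e^{\varepsilon h}\Big[\|z(h)\|_P^2+\int_0^he^{\varepsilon s}\Big(\sum_{k=1}^r\|z\|_{Q_k}^2+\dot z^T\Gamma\dot z\Big)ds\Big].
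$$

The right side does not depend on $T$. Gronwall's inequality applied to (3) bounds $\|z\|$ and $\|\dot z\|$ on $[0,h]$ by a constant times $\max_{[-h,0]}\|z\|$. This proves exponential agreement with $\alpha=\varepsilon/2$. The last assertion follows from Lemma 4.1. $\square$

**Corollary 4.3.** *Under Assumption 3.1, the conclusions of Theorem 4.2 hold in each of the following cases.*

*(a) LMI$(d)$ is feasible with $d_{kj}=\max(\bar\tau_k,\bar\tau_j)$. No further restriction on the delays is needed.*

*(b) The original LMI is feasible, and the delays are constant with $|\tau_k-\tau_j|\le|\bar\tau_k-\bar\tau_j|$ for all $k,j$.*

*(c) The original LMI is feasible, and for all $k,j,t$ the values $\tau_k(t)$ and $\tau_j(t)$ either coincide or both lie between $\bar\tau_k$ and $\bar\tau_j$. This includes a single time-varying delay shared by all edges.*

**Proof.** Take $J_{kj}$ to be the closed interval with endpoints $0$ and $d_{kj}$ in (a), $\tau_k$ and $\tau_j$ in (b), and $\bar\tau_k$ and $\bar\tau_j$ in (c). $\square$

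**Remark 4.4.** The error in [1] occurs between its Eqs. (16) and (17). With $f(\theta)=\|\dot z(t-\theta)\|_{S_{kj}}^2$, that step amounts to

$$
(\tau_k(t)-\tau_j(t))\int_{\tau_j(t)}^{\tau_k(t)}f(\theta)\,d\theta\ \le\ (\bar\tau_k-\bar\tau_j)\int_{\bar\tau_j}^{\bar\tau_k}f(\theta)\,d\theta .
$$

This holds for every continuous $f\ge0$ exactly under the delay condition in (c). If that condition fails, an $f$ supported in the first interval and outside the second violates the inequality. The delays simulated in [1] are $(0.25,0.16,0.16)$, with bounds $(0.29,0.18,0.18)$, and so they happen to satisfy the delay condition in (b).

## 5. Examples

### A. A Counterexample to the Original Criterion

When the delay bounds are equal, the variables $S_{kj}$ drop out of $\Gamma$ in the original LMI and can be made large at no cost. The LMI then treats the delays as if they were equal, although they need not be.

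**Theorem 5.1.** *Take the complete directed graph on three nodes, so that $r=6$, and let*

$$
n=m=1,\qquad A=-\sqrt{11},\qquad B=K=1,\qquad \bar\tau_k=h\ge7,\qquad \mu_k=0 .
$$

*The original LMI holds with*

$$
P=1,\qquad Q_k=\tfrac12,\qquad R_k=\frac1{48h^2},\qquad S_{kj}=50 .
$$

*Nevertheless, for either sign in (1), there are constant delays in $(0,7)$, with $\tau_{ij}\ne\tau_{ji}$, for which $x_i(t)=\cos(t+2\pi i/3)$, $i=1,2,3$, is a solution. Along it, $z(t)$ does not tend to zero.*

The graph is strongly connected and both $A$ and $A\pm BK$ are Hurwitz, so all the hypotheses of [1, Theorem IV.2] are met.

**Proof.** Write $a=\sqrt{11}$, so that $3.3<a<3.5$.

*The LMI holds.* Since $L=3I_3-\mathbf 1\mathbf 1^T$, $U\mathbf 1=0$ and $UW=I$, we have $\sum_k\bar L_k=3I$. Each $\bar L_k$ is the outer product of two vectors in $\mathbb R^2$ with entries in $\{0,\pm1\}$, so $\|\bar L_k\|\le2$. Put

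$$
\bar y=\frac16\sum_{k=1}^6y_k,\qquad E=\Big(\sum_{k=1}^6\|y_k-\bar y\|^2\Big)^{1/2},\qquad g=\sum_{k=1}^6\bar L_k(y_k-\bar y).
$$

Then $v=-ay_0-3\bar y-g$ and $\|g\|\le2\sqrt6\,E\le5E$. Moreover,

$$
\sum_{k=1}^6\|y_k\|^2=6\|\bar y\|^2+E^2,\qquad \sum_{1\le k<j\le6}\|y_k-y_j\|^2=6E^2 .
$$

The terms of (4) that do not involve the $R_k$ therefore add up to

$$
-(2a-6)\|y_0\|^2-3\|y_0+\bar y\|^2-2y_0^Tg-300.5\,E^2 .
$$

Since $2a-6>0.6$ and $2|y_0^Tg|\le10\|y_0\|E\le0.1\|y_0\|^2+250E^2$, this sum is at most $-G$, where

$$
G=\tfrac12\|y_0\|^2+3\|y_0+\bar y\|^2+50E^2 .
$$

Writing $v=-(a-3)y_0-3(y_0+\bar y)-g$ and applying the Cauchy–Schwarz inequality, we get

$$
\|v\|^2\le\big(\tfrac12\|y_0\|+3\|y_0+\bar y\|+5E\big)^2\le\big(\tfrac12+3+\tfrac12\big)G=4G .
$$

All the delay bounds are equal, so $\Gamma=\frac18I$. Consequently,

$$
\Sigma^T\Pi\Sigma+v^T\Gamma v\le-\frac G2-\frac1{48h^2}\sum_{k=1}^6\|y_k-w_k\|^2 .
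$$

The right side vanishes only at $\Sigma=0$. Thus the original LMI holds.

*The agents do not agree.* Read agent indices modulo 3. Put $\varphi=\arctan(1/\sqrt{11})\in(0,\pi/6)$, and choose

$$
\tau_{i,i+1}=\tau_+=\frac{5\pi}6-\varphi,\qquad \tau_{i,i-1}=\tau_-=\frac{7\pi}6-\varphi .
$$

With $\psi=t+2\pi i/3$ and $x_i(t)=\cos\psi$, we have

$$
x_i(t)-x_{i\pm1}(t)=\sqrt3\cos(\psi\mp\pi/6). \tag{8}
$$

Evaluated at $t-\tau_\pm$, each of these two differences equals $-\sqrt3\cos(\psi+\varphi)$. Hence (1) gives

$$
u_i=2\sqrt3\cos(\psi+\varphi)=\sqrt{11}\cos\psi-\sin\psi=\dot x_i+ax_i ,
$$

which is the equation of agent $i$.

For the opposite sign in (1), add $\pi$ to every delay. This reverses the sign of both delayed differences, and all delays remain below $13\pi/6<7$. In either case, (8) shows that $z(t)$ does not tend to zero. $\square$

**Remark 5.2.** The failure does not depend on ties. The LMI is strict, so the $\bar\tau_k$ can be increased slightly to distinct values and the $\mu_k$ can be made positive. For large $h$, adding different multiples of $2\pi$ makes all six delays distinct as well.

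**Remark 5.3.** Restricting attention to constant initial histories does not rescue the criterion. Let $\omega=e^{2\pi\sqrt{-1}/3}$, and let $\sigma=1$ for the sign in (1) and $\sigma=-1$ for the opposite sign, with the corresponding delays $\tau_\pm$. Then $x_i=\operatorname{Re}(\omega^i\zeta)$ is a solution whenever $\zeta$ solves the scalar delay equation with characteristic function

$$
\Delta(s)=s+a+\sigma\big[(1-\omega)e^{-s\tau_+}+(1-\bar\omega)e^{-s\tau_-}\big].
$$

For the history $\zeta\equiv1$, the Laplace transform is $\hat\zeta(s)=s^{-1}\big(1-\Delta(0)/\Delta(s)\big)$. It has a pole at $\sqrt{-1}$, because $\Delta(\sqrt{-1})=0$ and $\Delta(0)=a+3\sigma\neq0$.

Since $\sum_ix_i=0$ and $\sum_ix_i^2=\frac32|\zeta|^2$, decay of $z$ would force $\zeta(t)\to0$. That would give $\delta\,\hat\zeta(\delta+\sqrt{-1})\to0$ as $\delta\downarrow0$, which contradicts the pole.

### B. Agreement Without Consensus

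The condition on $e^{At}$ in Theorem 4.2 does not follow from the LMI. Take two scalar agents joined in both directions, with

$$
A=B=1,\qquad K=2,\qquad \bar\tau_k=\tfrac15,\qquad \mu_k=0 .
$$

Here $\bar L_1=\bar L_2=1$ and $v=y_0-2y_1-2y_2$. Choose $P=S_{12}=1$, $Q_k=\frac12$ and $R_k=2$, and put $H=y_0^2+\frac52(y_1^2+y_2^2)$. Then (4) gives

$$
\Sigma^T\Pi\Sigma\le-H-2\sum_{k=1}^2(y_k-w_k)^2 ,
$$

while $v^2\le\frac{21}5H$ by the Cauchy–Schwarz inequality. For $d_{12}\le\frac15$ we have $0<\Gamma\le\frac15$, so $\Gamma v^2\le\frac{21}{25}H$. Both the original and the corrected LMI therefore hold.

By Corollary 4.3(a), the agents reach exponential agreement for all delays satisfying Assumption 3.1. They do not reach consensus, since $x_1=x_2=e^t$ is a solution.

## 6. Conclusion

The criterion of [1] fails because the difference of two delay bounds does not control the difference of the delays. Replacing $|\bar\tau_k-\bar\tau_j|$ by $\max(\bar\tau_k,\bar\tau_j)$ gives a valid test for exponential agreement under Assumption 3.1, with the same decision variables and a proof by one weighted integration. The original coefficient remains valid for the delays in Corollary 4.3(b) and (c). In all these cases, convergence of $e^{At}$ is the exact additional condition for consensus on a constant state. We do not claim that the corrected coefficient is the smallest possible.

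## Appendix

### Proof of Lemma 4.1

Direct multiplication gives $WU=I_N-\mathbf 1e_1^T$. Since $L_k\mathbf 1=0$, it follows that $\bar L_kU=UL_kWU=UL_k$. Multiplying (2) by $U\otimes I_n$ now yields (3).

Suppose that the agents reach exponential agreement and that $e^{At}$ converges, so that $e^{At}$ is bounded for $t\ge0$. The input $u_1$ is a linear combination of delayed values of $z$, and is therefore integrable on $[0,\infty)$. By dominated convergence,

$$
x_1(t)=e^{At}x_1(0)+\int_0^te^{A(t-s)}Bu_1(s)\,ds
$$

has a limit. Since $z(t)\to0$, every agent has the same limit.

Conversely, if all agents have the same constant history $x^0$, then $x_i(t)=e^{At}x^0$ for $t\ge0$. Consensus for every $x^0$ forces $e^{At}$ to converge. $\square$

## References

[1] Bhusal, R., and Subbarao, K., "Consensus Control of Linear Multi-Agent Systems with Non-uniform Time-varying Communication Delays," arXiv:2012.03676, 2020.

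[2] Bliman, P.-A., and Ferrari-Trecate, G., "Average consensus problems in networks of agents with delayed communications," *Automatica*, Vol. 44, 2008; arXiv:math/0503009.

[3] Sun, Y. G., and Wang, L., "Consensus of multi-agent systems in directed networks with nonuniform time-varying delays," *IEEE Transactions on Automatic Control*, Vol. 54, 2009. doi:10.1109/TAC.2009.2017963.

[4] Savino, H. J., Souza, F. O., and Pimenta, L. C. A., "Consensus with guaranteed convergence rate of high-order integrator agents in the presence of time-varying delays," *International Journal of Systems Science*, 2016. doi:10.1080/00207721.2014.998750.

[5] Han, Q.-L., "Absolute stability of time-delay systems with sector-bounded nonlinearity," *Automatica*, Vol. 41, 2005, pp. 2171–2176.

[6] Peng, C., and Tian, Y.-C., "Improved delay-dependent robust stability criteria for uncertain systems with interval time-varying delay," *IET Control Theory & Applications*, Vol. 2, 2008, pp. 752–761.

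[7] He, Y., Wu, M., and She, J.-H., "Delay-dependent stability criteria for linear systems with multiple time delays," *IEE Proceedings – Control Theory and Applications*, Vol. 153, 2006.

[8] Kao, C.-Y., and Lincoln, B., "Simple stability criteria for systems with time-varying delays," *Automatica*, Vol. 40, 2004.

[9] Fridman, E., and Shaked, U., "Input–output approach to stability and $L_2$-gain analysis of systems with time-varying delays," *Systems & Control Letters*, Vol. 55, 2006, pp. 1041–1053.

[10] Kao, C.-Y., and Rantzer, A., "Stability analysis of systems with uncertain time-varying delays," *Automatica*, Vol. 43, 2007.

[11] Pfifer, H., and Seiler, P., "Integral quadratic constraints for delayed nonlinear and parameter-varying systems," *Automatica*, Vol. 56, 2015.

[12] Boczar, R., Lessard, L., and Recht, B., "Exponential convergence bounds using integral quadratic constraints," *54th IEEE Conference on Decision and Control*, 2015.
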